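\documentclass[a4paper,aps,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sol}{\mathcal{L}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}
\title{Rank and eigenvalue multiplicities of the generalized diluted Wishart ensemble with finitely valued weights over any field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diluted random matrices with discrete entries have eigenvalues of extensive multiplicity. We compute these multiplicities for the generalized diluted Wishart matrices $\bm F=a\bm X\bm Y^T+b\bm Y\bm X^T$. The $N\times P$ matrices $\bm X$ and $\bm Y$ share the links of a Poissonian bipartite graph with fixed mean degrees, and the i.i.d.\ link weights take finitely many values in an arbitrary field. For every $\lambda$ in the field, we prove that $N^{-1}\dim\ker(\bm F-\lambda)$ converges in probability to the maximum of a Bethe functional over the solutions of cavity equations whose messages are linear subspaces. For $a=b=1$, with real algebraic weights and $\lambda$, this maximum is the weight of the Dirac peak at $\lambda$ in the spectral density. Over the field with two elements it gives the rank of the commutation matrix of sparse random Pauli operators. For the rank of $\bm X\bm Y^T-\bm Y\bm X^T$ in characteristic other than two, it reduces to an explicit problem in two variables. The same formula is proved for any system of local linear constraints, with coefficients in a finite set, on a bipartite configuration model with convergent node frequencies and bounded mean square degree.
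\end{abstract}
\maketitle

\section{Introduction}

Wishart matrices $\bm X\bm X^T$ are the basic null model for sample covariances, and their spectrum is described by the Mar\v{c}enko--Pastur law \cite{MP}. For cross-correlations between two data sets the same role is played by $\bm X\bm Y^T+\bm Y\bm X^T$ \cite{PB}. P\'erez Castillo \cite{PC} introduced a diluted version of the latter ensemble, in which $\bm X$ and $\bm Y$ live on one sparse bipartite graph, and obtained its spectral density with the cavity method of \cite{RPKT}. A non-Hermitian extension was studied in \cite{NH}.

The cavity equations are solved at a complex energy $\lambda-i\epsilon$, and they are singular as $\epsilon\to0$ when $\lambda$ has extensive multiplicity. This happens at $\lambda=0$, where a singularity was noted in \cite{PC}. With discrete weights it happens at many other energies, as is familiar from random graphs \cite{BG}. Finding a multiplicity is a rank problem, so it makes sense over any field. The matrix $\bm X\bm Y^T+\bm Y\bm X^T$ has a particular meaning modulo two: if the rows of $(\bm X|\bm Y)$ encode $N$ Pauli operators on $P$ qubits, it records which pairs anticommute. Half of its rank is the number of entangled pairs consumed by the associated quantum code \cite{WB}.

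The rank of sparse random matrices has been determined in several settings. Bordenave, Lelarge and Salez \cite{BLS} treated adjacency matrices over the reals, and Glasgow, Kwan, Sah and Sawhney \cite{GKSS} found their exact rank for Erd\H{o}s--R\'enyi graphs. Over arbitrary fields, Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR} solved rectangular matrices with prescribed degrees, and van der Hofstad, M\"uller and Zhu \cite{HMZ} solved weighted adjacency matrices. These last two works are the closest to ours. In both, the limit depends neither on the field nor on the nonzero entries. At general real energies, Salez \cite{Salez} related the spectral atoms of a unimodular tree to the geometry of the set carrying the eigenspace; see also \cite{KP} for atoms of sprinkled graphs.

Wishart-type matrices fall outside these rank formulas. Their entries are algebraically dependent, and cancellations occur on a positive fraction of the graph, so that the answer does depend on the field and on the weights. To our knowledge, even the existence of a limiting rank for this ensemble over finite fields was open.

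Our aim is to prove an exact formula for every multiplicity, over every field, when the weights take finitely many values. In Sect.~\ref{sec:main} we write cavity equations directly at $\epsilon=0$, state the formula, and prove it for general random networks of linear constraints. In Sect.~\ref{sec:cases} we work out Dirac peaks, commutators and Pauli operators. Section~\ref{sec:end} lists what remains open.

\section{Definitions and main theoretical derivations}
\label{sec:main}

Let $\K$ be a field and $\varrho$ a probability law with finite support in $\K^2$. Fix $d,\alpha>0$, and let $N\to\infty$ with $P/N\to\alpha$. Each variable node $i\le N$ is linked to each factor node $\mu\le P$ independently with probability $d/N$. On the links the pairs $(x_i^\mu,y_i^\mu)$ are independent with law $\varrho$, and elsewhere they vanish. For $a,b\in\K$ we set
\begin{equation}
\bm F=a\bm X\bm Y^T+b\bm Y\bm X^T .
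\end{equation}
The matrix of \cite{PC} has $\K=\mathbb R$ and $a=b=1/(2d)$. With our convention for $\alpha$, variable nodes have mean degree $\alpha d$.

A factor whose links have weights $(x_j,y_j)$ contributes to $\bm F$ the block $T_{jl}=ax_jy_l+by_jx_l$. Given a vector $(u_i)$, put on the link $(i,\mu)$ the pair $(u,h)\in\K^2$, where $u=u_i$ and $h$ is the contribution of $\mu$ to $(\bm Fu)_i$. The equation $\bm Fu=\lambda u$ then becomes a set of local constraints:
\begin{equation}\label{eq:local}
u_1=\dots=u_\ell=u,\quad \sum_jh_j=\lambda u\quad\text{at a variable},\qquad h=Tu\quad\text{at a factor}.
\end{equation}
The natural cavity message is the subspace of pairs $(u,h)$ allowed by one side of a link. Variables and factors send, respectively,
\begin{equation}\label{eq:cav}
\begin{split}
V&=\big\{(u,\lambda u-h_1-\dots-h_\ell):\ (u,h_j)\in\hat V_j,\ 1\le j\le\ell\big\},\\
\hat V&=\big\{(u_0,(Tu)_0):\ u\in\K^{\{0,\dots,k\}},\ (u_j,(Tu)_j)\in V_j,\ 1\le j\le k\big\}.
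\end{split}
\end{equation}
For lines $V=\{u=\Delta h\}$ and $\hat V=\{h=\Sigma u\}$ these are the usual Schur complement recursions; the first reads $\Delta=1/(\lambda-\sum_j\Sigma_j)$. Unlike those recursions, Eqs.~\eqref{eq:cav} are never singular, and they also admit the messages $0$ and $\K^2$.

All laws on subspaces are understood to have countable support. Let $\ell$ and $k$ be Poisson with means $\alpha d$ and $d$, let the weights have law $\varrho$, and let $V_j\sim\pi$ and $\hat V_j\sim\hat\pi$, all independent. We call $(\pi,\hat\pi)$ a \emph{fixed point} if Eqs.~\eqref{eq:cav} then give $V\sim\pi$ and $\hat V\sim\hat\pi$. Its Bethe functional is
\begin{equation}\label{eq:bethe}
\begin{split}
\B_\lambda(\pi,\hat\pi)={}&\E\dim\Big\{(u,h_1,\dots,h_\ell):\ \sum_jh_j=\lambda u,\ (u,h_j)\in\hat V_j\ \forall j\Big\}\\
&+\alpha\,\E\dim\big\{u\in\K^k:\ (u_j,(Tu)_j)\in V_j\ \forall j\big\}-\alpha d\,\E\dim(V_1\cap\hat V_1).
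\end{split}
\end{equation}

\begin{theorem}\label{thm:wishart}
For every field $\K$, every finitely supported $\varrho$ and all $a,b,\lambda\in\K$,
\begin{equation}\label{eq:main}
\frac1N\dim\ker(\bm F-\lambda)\longrightarrow\max_{\text{\rm fixed points}}\B_\lambda(\pi,\hat\pi)\qquad\text{in probability}.
\end{equation}
The maximum is attained with subspaces defined over the subfield generated by $a$, $b$, $\lambda$ and the weights. If $a=b$, the message $\K^2$ may moreover be excluded. If $a=-b$, $\lambda=0$ and $\operatorname{char}\K\ne2$, only $0$ and the two coordinate axes are needed.
\end{theorem}

The proof uses only the linearity of the constraints, so we give it in that generality. Put $E=\K^q$. A \emph{type} $\tau=(k,C)$ consists of a degree $k\ge1$ and a subspace $C\subset E^k$, and a node of this type has $k$ numbered ports. Take deterministic lists of left and right nodes, with $n$ ports on each side, and join the ports into $n$ links by a uniformly random matching. A \emph{solution} assigns a vector of $E$ to each link so that the vectors at each node $v$ form an element of $C_v$. Let $\Sol$ be the space of solutions. Such networks are the normal realizations of coding theory \cite{Forney}. We assume the following as $n\to\infty$.
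\begin{itemize}
\item[(A1)] The numbers of left and right nodes of type $\tau$, divided by $n$, converge to $\omega_\tau$ and $\hat\omega_\tau$.
\item[(A2)] The degrees satisfy $\sum_vk_v^2=O(n)$.
\item[(A3)] Every $C_v$ is defined by linear equations with coefficients in a fixed finite set $\Lambda\subset\K$.
\end{itemize}
There are then finitely many types of each degree, and $\sum_\tau k_\tau\omega_\tau=\sum_\tau k_\tau\hat\omega_\tau=1$.

For subspaces $V_j\subset E$, write $C(V_1,\dots,V_k)=C\cap\bigoplus_jV_j$. The \emph{output} at port $j$ is the projection on the $j$th coordinate of this space when $V_j$ is replaced by $E$. Let $\Phi\hat\pi$ be the law of the output when the pair $(\tau,j)$ has probability $\omega_\tau$ and the inputs are i.i.d.\ with law $\hat\pi$. Define $\hat\Phi\pi$ in the same way from $\hat\omega$. A fixed point is a solution of $\pi=\Phi\hat\pi$, $\hat\pi=\hat\Phi\pi$, and
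\begin{equation}
\B(\pi,\hat\pi)=\sum_\tau\omega_\tau\E\dim C_\tau(\hat V_1,\hat V_2,\dots)+\sum_\tau\hat\omega_\tau\E\dim C_\tau(V_1,V_2,\dots)-\E\dim(V_1\cap\hat V_1).
\end{equation}

\begin{theorem}\label{thm:network}
Under {\rm(A1)--(A3)}, $n^{-1}\dim\Sol$ converges in probability to the maximum of $\B$ over the fixed points. The maximum is attained with subspaces defined over the field generated by $\Lambda$. Suppose in addition that $\beta$ is a bilinear form on $E$, with coefficients in $\Lambda$, such that $\sum_j\beta(c_j,c'_j)=0$ for all nodes $v$ and all $c,c'\in C_v$. Then these subspaces can be chosen so that $\beta$ vanishes on each of them.
\end{theorem}

\begin{proof}[Deduction of Theorem~\ref{thm:wishart}]
Replace the link indicators by Poisson numbers of links with mean $d/N$, and add the weights of parallel links. Under an optimal coupling this alters $O(1)$ pairs $(i,\mu)$ on average. Each alteration affects one row and one column of $\bm F$.

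Given the degrees and the list of weights at each factor, the new graph is a uniform matching of ports. The constraints \eqref{eq:local} define a network with $q=2$ that satisfies (A3). By the law of large numbers, $n/N\to\alpha d$ and (A1), (A2) hold in probability, which suffices by passing to almost surely convergent subsequences. The nullity of $\bm F-\lambda$ equals $\dim\Sol$, plus the number of isolated variables if $\lambda=0$. These variables give the term $\ell=0$ of \eqref{eq:bethe}, and the remaining terms add up to $\alpha d\,\B$. Since a size-biased Poisson variable minus one is Poisson, $\Phi$ and $\hat\Phi$ are given by \eqref{eq:cav}. For the last two assertions, take $\beta=uh'-hu'$ and $\beta=uh'+hu'$, respectively.
\end{proof}

We now prove Theorem~\ref{thm:network}. Exchanging the partners of two ports changes $\dim\Sol$ by at most $2q$. By Azuma's inequality its fluctuations are therefore $O(\sqrt n)$, and it is enough to find the limit of $n^{-1}\E\dim\Sol$.

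\medskip\noindent\emph{The lower bound.} Given a subspace $U_e\subset E$ for each link, define the \emph{excess}
\begin{equation}
\chi(U)=\sum_v\dim C_v(U)-\sum_e\dim U_e ,
\end{equation}
where $C_v(U)$ uses the subspaces on the links at $v$. Taking the difference between the two ends of each link gives a linear map $\bigoplus_vC_v(U)\to\bigoplus_eU_e$ whose kernel consists of solutions. Hence $\dim\Sol\ge\chi(U)$. Also $C_v(U\cap U')=C_v(U)\cap C_v(U')$ and $C_v(U+U')\supset C_v(U)+C_v(U')$, so that, term by term,
\begin{equation}\label{eq:super}
\chi(U+U')+\chi(U\cap U')\ge\chi(U)+\chi(U').
\end{equation}
The excess and its supermodularity come from Friedman's theory of sheaves on graphs \cite{Friedman}.

A fixed point need not correspond to any assignment $U$ on the finite graph. The next lemma shows that compatible local distributions are enough. It adapts the exactness of the linear programming relaxation for submodular functions on lattices \cite{KTZ}. We write $\|\cdot\|$ for the total variation distance.

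\begin{lemma}\label{lem:round}
In a fixed network, give each link a law $Q_e$ on subspaces, and give each node a law $Q_v$ for $(U_e)_{e\ni v}$, with marginals $Q_{v,e}$. Define $\chi(Q)$ by averaging each term of $\chi$ under its own law. Then
\[
\dim\Sol\ge\chi(Q)-q\sum_v\sum_{e\ni v}\|Q_{v,e}-Q_e\| .
\]
\end{lemma}

\begin{proof}
Changing one subspace changes $\dim C_v(U)$ by at most $q$. Correcting the coordinates by optimal couplings, we reduce to \emph{consistent} families, for which $Q_{v,e}=Q_e$.

From a consistent $Q$, form $Q^+$ and $Q^-$ by drawing two independent samples of each law and taking their coordinatewise sum and intersection. Both families are consistent, and \eqref{eq:super} gives $\chi(Q^+)+\chi(Q^-)\ge2\chi(Q)$. Let $D(Q)=\sum_e\E\dim U_e\le qn$. Then $D(Q^\pm)=D(Q)\pm\eta$, where
\[
\eta=\sum_e\E\big[\dim(U_e+U_e')-\dim U_e\big]\ge\frac12\sum_e\Prob(U_e\ne U'_e).
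\]
Choose a consistent $Q$ within $\varepsilon^3$ of the supremum of $\chi+\varepsilon D^2$. The average of this functional over $Q^\pm$ exceeds its value at $Q$ by at least $\varepsilon\eta^2$, so $\eta\le\varepsilon$.

Let $U_e^*$ be a most likely value under $Q_e$. As $\Prob(U_e=U_e')\le Q_e(U_e^*)$, we get $\sum_e\Prob(U_e\neq U_e^*)\le2\varepsilon$. Each link occurs in three terms of $\chi$, and thus $\dim\Sol\ge\chi(U^*)\ge\chi(Q)-6q\varepsilon$. Every consistent $Q^0$ satisfies $\chi(Q)\ge\chi(Q^0)-\varepsilon(qn)^2-\varepsilon^3$. Let $\varepsilon\to0$.
\end{proof}

Now let $(\pi,\hat\pi)$ be any fixed point. For a link $e$ at $v$, define laws $\sigma^m_{v,e}$ sent by $v$ along $e$. Start from $\sigma^0_{v,e}=\pi$ for left nodes and $\hat\pi$ for right nodes. Let $\sigma^{m+1}_{v,e}$ be the law of the output when the other inputs of $v$ are drawn independently from the incoming laws $\sigma^m$.

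Fix $m$. Let $Q_e$ be the law of the intersection of independent samples from the two laws $\sigma^m$ on $e$. To define $Q_v$, draw all inputs $V_e$ of $v$ independently from the incoming $\sigma^m$, and let $U_e$ be the intersection of $V_e$ with the output along $e$. Then
\[
C_v(U)=C_v(V),\qquad \|Q_{v,e}-Q_e\|\le\|\sigma_{v,e}^{m+1}-\sigma_{v,e}^m\| .
\]
The first identity holds because the $e$-component of an element of $C_v(V)$ belongs to the output.

Exploring the matching shows that the neighborhood of fixed radius of a uniform link converges in law to a Galton--Watson tree, whose pairs (type, entrance port) have laws $\omega$ and $\hat\omega$. On this tree, disjoint branches send independent laws $\sigma^m$, with mean $\pi$ or $\hat\pi$. The terms of $\chi(Q)$ are multilinear in these laws, so $n^{-1}\E\chi(Q)\to\B(\pi,\hat\pi)$.

Multilinearity and the fixed point equations also show that, for each subspace $V$, the probability $\sigma^m(V)$ is a bounded martingale with respect to the generations of the tree (compare \cite{AB}). Hence $\E|\sigma^{m+1}(V)-\sigma^m(V)|\to0$. This quantity is at most $2\pi(V)$ or $2\hat\pi(V)$, so $\E\|\sigma^{m+1}-\sigma^m\|\to0$ by dominated convergence. Letting $n\to\infty$ and then $m\to\infty$ in Lemma~\ref{lem:round}, we obtain
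\begin{equation}\label{eq:lower}
\liminf_n n^{-1}\E\dim\Sol\ge\B(\pi,\hat\pi)\qquad\text{for every fixed point}.
\end{equation}

\medskip\noindent\emph{The upper bound.} We extract a fixed point from the solutions of a slightly perturbed network, and then show that it accounts for the whole dimension. Dimensions are unchanged by field extension, so we may assume that $\Lambda$ generates $\K$. In particular $\K$ is countable, and tightness will refer to the discrete topology. Over an infinite field the messages could escape to infinity. We prevent this with an arithmetic height.

\begin{lemma}\label{lem:height}
There is a function $\hgt\ge0$ on subspaces of the spaces $\K^I$, with $I$ finite, that has the following properties.
\begin{itemize}
\item[(a)] For given $I$, only finitely many subspaces have height below a given bound.
\item[(b)] If $L\subset\K^I\oplus\K^{I'}$ has projection $W$ on $\K^I$, and $L_0\subset L$ is the kernel of this projection, then $\hgt L\ge\hgt W+\hgt L_0$.
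\item[(c)] $\hgt\Sol=O(n)$, uniformly in the matching, even if any of the $C_v$ are replaced by $0$ or $E^{k_v}$.
\end{itemize}
\end{lemma}

\begin{proof}
The field $\K$ is finite over the fraction field of a polynomial ring $\mathcal R$ in $r\ge0$ variables, with coefficients in $\mathbb Z$ or in a finite prime field. Choose a basis and restrict scalars. It then suffices to treat that fraction field.

For $0\ne f\in\mathcal R$, let $\nu(f)=\deg f+\log M(f)$, where $M$ is the Mahler measure; in positive characteristic omit the second term. We use the standard facts that $M$ is multiplicative and that $1\le M(f)\le|f|_1\le2^{r\deg f}M(f)$, where $|f|_1$ is the sum of the absolute values of the coefficients \cite{BGu}. Thus $\nu$ is nonnegative, is additive on products, and has finite sublevel sets. Scale the Pl\"ucker vector of a subspace to have coprime entries in $\mathcal R$, and let $\hgt$ be the largest value of $\nu$ on its nonzero entries. This gives (a).

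For (b), extend a basis of $L_0$ to one of $L$. The basis matrix is block triangular. Hence the Pl\"ucker vector of $L$ contains, up to signs and a common factor $f\neq0$, the tensor product of those of $W$ and $L_0$. That product has coprime entries by unique factorization, so $f\in\mathcal R$. Now use the additivity of $\nu$.

For (c), clear denominators and select a maximal independent set of equations. Node $v$ supplies $O(k_v)$ of them, each with $O(k_v)$ coefficients from a fixed finite set. The Pl\"ucker coordinates of $\Sol$ divide the complementary maximal minors of this system. Expanding a minor shows that its value of $\nu$ is $O(\sum_vk_v\log2k_v)=O(n)$.
\end{proof}

Give the nodes independent uniform marks $\theta_v\in[0,1]$. For $s,t\le1/2$, \emph{pin} the nodes with $\theta_v<s$, replacing $C_v$ by $0$, and \emph{open} those with $\theta_v>1-t$, replacing $C_v$ by $E^{k_v}$. Random pinning is used in \cite{Montanari,CEGHR}, and a perturbation of both rows and columns in \cite{HMZ}. Let $\Sol(s,t)$ be the new space of solutions. Let $W_v(s,t)\subset E^{k_v}$ be its projection on the ports of $v$ when $v$ is opened regardless of its mark. This space is independent of $\theta_v$, decreases with $s$ and increases with $t$.

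A \emph{sampled node} is the node of a port chosen uniformly on a given side, independently of everything else. By (A2) and the Cauchy--Schwarz inequality, a property that fails at $o(n)$ nodes on average holds at a sampled node with probability tending to one (w.h.p.).

\begin{lemma}\label{lem:scale}
Every subsequence has a further subsequence along which there are $s_n,t_n$ with $s_n\to0$, $t_n/s_n\to0$ and $nt_n\to\infty$, such that for a sampled node $v$:
\begin{itemize}
\item[(a)] $W_v(2s_n,t_n)=W_v(s_n,2t_n)$ w.h.p.;
\item[(b)] the type of $v$ and the space $W_v(s_n,t_n)$ are tight.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\psi_n(s,t)=n^{-1}\sum_v\E\dim W_v(s,t)\le2q$. Pass to a subsequence on which $\psi_n(2^{-i},2^{-j})$ has a limit $g_{ij}$ for all $i,j\ge1$. By monotonicity, $g_i=\lim_jg_{ij}$ and $g_*=\lim_ig_i$ exist. Choose $j(i)\ge2i$ such that $g_{i',j(i)-1}\le g_{i'}+1/i$ for all $i'\le i$. Set $s_n=2^{-i_n}$ and $t_n=2^{-j(i_n)}$. If $i_n\to\infty$ slowly enough, then $nt_n\to\infty$ and
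\[
\psi_n(2s_n,t_n)\to g_*,\qquad\psi_n(s_n,2t_n)\to g_*,\qquad\psi_n(2^{-i},t_n)\to g_i\quad\text{for each }i.
\]
The spaces in (a) are nested, so (a) follows.

The function $\mathcal H(s,t)=\E\hgt\Sol(s,t)$ is a polynomial, with $0\le\mathcal H=O(n)$. The derivative $(\partial_t-\partial_s)\mathcal H$ is the sum over $v$ of the mean height with $v$ open minus the mean height with $v$ pinned. By Lemma~\ref{lem:height}(b) it is at least $\sum_v\E\hgt W_v$. Integration gives
\begin{equation}\label{eq:hint}
\int_{[0,1/2]^2}\frac1n\sum_v\E\hgt W_v(s,t)\,ds\,dt=O(1).
\end{equation}
Fix $i,j$, and let $(s,t)\in[2^{-i-1},2^{-i}]\times[2^{-j-1},2^{-j}]$. For large $n$, both $W_v(s,t)$ and $W_v(s_n,t_n)$ contain $W_v(2^{-i},t_n)$. Comparing dimensions, we find, uniformly in the rectangle,
\[
\frac1n\sum_v\Prob\big(W_v(s,t)\ne W_v(s_n,t_n)\big)\le(g_{i+1,j}-g_i)+(g_*-g_i)+o(1).
\]
The right side is as small as we wish if $i$ and then $j$ are large. By \eqref{eq:hint}, the rectangle contains a point, depending on $n$, at which the integrand is bounded by a constant depending only on $i,j$. Markov's inequality, Lemma~\ref{lem:height}(a) and (A2) now give (b).
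\end{proof}

Until the end of the proof the network is perturbed with parameters $(s_n,t_n)$, and $\Sol'$ denotes its space of solutions. The perturbation changes $\dim\Sol$ and every $\chi(U)$ by at most $q$ times the number of ports at perturbed nodes, which is $o(n)$ on average.

Let $U_e$ be the projection of $\Sol'$ on the link $e$. Call distinct links $e,f$ \emph{decoupled} if the projection of $\Sol'$ on the pair is $U_e\oplus U_f$. For a port $p$ of $v$, let $V_p$ be the projection of $W_v$ on $p$; this is the message entering $v$. Let $\pi_n$ and $\hat\pi_n$ be the empirical laws of $V_p$ over the right and left ports, respectively.

\begin{lemma}\label{lem:cavity}
Along a further subsequence, $(\pi_n,\hat\pi_n)$ converges in distribution to a random pair $(\pi,\hat\pi)$ that is almost surely a fixed point, and
\[
n^{-1}\E\chi(U)\le\E\B(\pi,\hat\pi)+o(1).
\]
Moreover, $U_e$ is tight for a uniform link $e$, and two independent uniform links are decoupled w.h.p.
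\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}(b) the mean empirical laws are tight. Hence $(\pi_n,\hat\pi_n)$ is tight for the total variation topology, and we pass to a convergent subsequence. At an unperturbed node $v$, the space $U_e$ is a projection of $C_v\cap W_v$, so it is tight too. Any fixed number of sampled nodes are w.h.p.\ distinct, nonadjacent and unperturbed.

\emph{Step 1: insensitivity.} Let $v_0,\dots,v_m$ be sampled nodes. We claim that w.h.p.\ $W_{v_0}$ is unchanged if $v_1,\dots,v_m$ are all pinned, and also if they are all opened. Condition on their sides and types, which we may take to have positive limiting frequency. Given the perturbed network, the nodes with marks in $[s_n,2s_n)$ form an exchangeable subset of the unperturbed nodes. As $ns_n\to\infty$, this subset w.h.p.\ contains at least $m$ nodes of each required type. Up to $o(1)$ in total variation, we can therefore generate $v_1,\dots,v_m$ by drawing them from it. Pinning them then leaves a space between $W_{v_0}(2s_n,t_n)$ and $W_{v_0}$, and Lemma~\ref{lem:scale}(a) applies. For opening, use the marks in $(1-2t_n,1-t_n]$.

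\emph{Step 2: factorization.} Open a set $S$ of a fixed number of sampled nodes, and let $W_S$ be the projection of the solutions on their ports. It contains the direct sum of the $W_v$ computed with $S\setminus v$ pinned. It is contained in the direct sum of those computed with $S\setminus v$ open. By Step 1, $W_S=\bigoplus_{v\in S}W_v$ w.h.p. For $S=\{v,v'\}$, intersecting with $C_v\oplus C_{v'}$ proves the decoupling of two uniform links.

Take now $v,v'$ on the same side, with ports $p,p'$. Exchanging the partners of $p$ and $p'$ preserves the law of the network and exchanges two coordinates of $W_S$. So w.h.p.\ $W_S$ is invariant under two coordinate projections: the one onto the ports of $v$, and the one onto $p$ and the ports of $v'$ other than $p'$. Their product is the projection onto $p$. Since the degree of $v$ is tight, this holds for all its ports at once. For any $S$ as above we conclude that
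\begin{equation}\label{eq:product}
W_S=\bigoplus_{p\text{ a port of }S}V_p\qquad\text{w.h.p.}
\end{equation}

\emph{Step 3: independence.} Rematch in any way the ports of the links that meet $S$. For another sampled node $v_0$, the new $W_{v_0}$ lies between the old spaces with $S$ pinned and with $S$ open. Indeed, a solution that vanishes on these links survives the rematching, and a new solution satisfies the old constraints outside $S$. By Step 1, the rematching changes $(\pi_n,\hat\pi_n)$ by $o(1)$ in probability.

Sample a left node $v$ and a right node $w$. For each of their ports, choose an auxiliary uniform port on the same side. Given the network, the messages at the auxiliary ports are independent samples from $\hat\pi_n$ or $\pi_n$. Exchange the partner of each port with that of its auxiliary port. This preserves the law of the network and changes the empirical laws by $o(1)$. By \eqref{eq:product}, applied before and after, it w.h.p.\ exchanges the messages. In the limit, therefore, given $(\pi,\hat\pi)$ and the types, the messages entering $v$ and $w$ are independent with laws $\hat\pi$ and $\pi$.

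\emph{Step 4: the fixed point equations.} Let $p$ and $\hat p$ be the uniform ports used to sample $v$ and $w$. Match $p$ with $\hat p$, and match their former partners with each other. The result is a uniform matching in which $p\hat p$ is a uniform link. By \eqref{eq:product}, the constraint on the second new link has no effect on the remaining ports of $v$ and $w$. Thus, w.h.p., the new message entering $v$ at $p$ is the output of $w$ at $\hat p$, computed from its old inputs. For a subspace $V$ and a bounded Lipschitz function $G$, Step 3 yields
\[
\E\big[\hat\pi(V)\,G(\pi,\hat\pi)\big]=\E\big[(\hat\Phi\pi)(V)\,G(\pi,\hat\pi)\big].
\]
Hence $\hat\pi=\hat\Phi\pi$ almost surely, and likewise $\pi=\Phi\hat\pi$.

For the same reason, $U_{p\hat p}$ is w.h.p.\ the intersection of the two outputs. In the limit these are conditionally independent with laws $\pi$ and $\hat\pi$. So $n^{-1}\E\sum_e\dim U_e$ converges to the mean of the link term of $\B$. Finally $U_e\subset V_p$ at both ports of $e$, so $\dim C_v(U)\le\dim C_v((V_p)_p)$. By Step 3 and (A2), the latter dimensions give the two node terms of $\B$.
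\end{proof}

It remains to show that the dimension count behind $\dim\Sol'\ge\chi(U)$ is sharp. The difficulty is that $U$ depends on the matching. We overcome it with a union bound over all possible $U$.

\begin{lemma}\label{lem:sharp}
$\E\dim\Sol'\le\E\chi(U)+o(n)$.
\end{lemma}

\begin{proof}
Fix $0<\delta<1$, and choose a finite family $\mathcal U$ of subspaces with $\Prob(U_e\notin\mathcal U)\le\delta^2$ for a uniform link. A \emph{labelling} $\xi$ assigns to each port either a member of $\mathcal U$ or no label. There are $(|\mathcal U|+1)^{2n}$ labellings.

Condition on the marks and fix $\xi$. Let $L_0$ be the subspace of $\bigoplus_vC_v$ in which every labelled port $p$ carries a vector of $\xi_p$. Reveal the partners of the left ports $p_1,\dots,p_n$ in order, and let $L_j\subset L_0$ be cut out by the equations of the first $j$ links. Call a right port $\hat p$ \emph{tied} at step $j$ if $p_j$ and $\hat p$ are labelled and the projection of $L_{j-1}$ on them is smaller than $\xi_{p_j}\oplus\xi_{\hat p}$. This depends only on the past. Call step $j$ \emph{exceptional} if $j\le(1-\delta)n$, at most $\gamma n$ ports are tied, and $p_j$ is matched to one of them.

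Given the past, a step is exceptional with probability at most $\gamma/\delta$. For $\gamma<\delta$, the probability that some labelling has $\delta n$ or more exceptional steps is thus at most
\[
(|\mathcal U|+1)^{2n}\,2^n\,(\gamma/\delta)^{\delta n}.
\]
Choose $\gamma>0$ so small that this is at most $2^{-n}$.

Now label both ports of each link $e$ with $U_e$ whenever $U_e\in\mathcal U$. For this labelling, $\Sol'\subset L_j$ for all $j$. Consequently, a port is never tied at step $j$ if its link is decoupled from the link of $p_j$. By Lemma~\ref{lem:cavity} and Markov's inequality, with probability at least $1-\delta-o(1)$ at most $\delta n$ links are unlabelled, and at most $\delta n$ links fail to be decoupled from more than $\gamma n-1$ others.

On these events, at all but $4\delta n+1$ steps the link $e$ of $p_j$ is labelled and the partner of $p_j$ is not tied. The projection of $L_{j-1}$ on the two ports is then $U_e\oplus U_e$, and imposing their equality lowers the dimension by exactly $\dim U_e$. Since $\dim L_0\le\sum_v\dim C_v(U)+2q\delta n$, we get
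\[
\dim\Sol'\le\dim L_n\le\chi(U)+6q\delta n+q .
\]
Both $\dim\Sol'$ and $|\chi(U)|$ are always $O(n)$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Start from a subsequence that realizes the upper limit of $n^{-1}\E\dim\Sol$. Lemmas~\ref{lem:scale}--\ref{lem:sharp} bound this upper limit by $\E\B(\pi,\hat\pi)$. By \eqref{eq:lower}, $\B(\pi,\hat\pi)$ is almost surely at most the lower limit. Thus the limit exists, and the random fixed point of Lemma~\ref{lem:cavity} is almost surely a maximizer.

For the assertion on $\beta$, write $\beta_v(z,z')=\sum_{e\ni v}\beta(z_e,z'_e)$. Let $I$ be the set of pinned nodes $v$ for which $\beta_v$ does not vanish on $W_v$. For each $v\in I$, choose solutions $z^v,\tilde z^v$ of the perturbed network with $v$ opened, such that $\beta_v(z^v,\tilde z^v)\ne0$. They vanish at all other pinned nodes. For $v,v'\in I$, sum $\beta(z^v_e,\tilde z^{v'}_e)$ over all links, grouping them first by left node and then by right node. Unperturbed nodes contribute zero, so
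\[
\pm\delta_{vv'}\,\beta_v(z^v,\tilde z^v)=\sum_{w\text{ open}}\pm\beta_w(z^v,\tilde z^{v'}),
\]
with signs that depend only on the sides of $v$ and $w$, respectively. The matrix on the left has rank $|I|$. The one on the right has rank at most $q\sum_{w\text{ open}}k_w$. As $W_v$ is independent of $\theta_v$, taking expectations gives
\[
s_n\sum_v\Prob(\beta_v\not\equiv0\text{ on }W_v)\le2q\,t_nn .
\]
Since $t_n/s_n\to0$, the form $\beta_v$ vanishes on $W_v$ w.h.p.\ for a sampled node. By \eqref{eq:product}, $\beta$ then vanishes on each of its messages $V_p$. The limit laws $\pi,\hat\pi$ are therefore carried by such subspaces.
\end{proof}

\section{Analysis of the theoretical results in particular cases}
\label{sec:cases}

We begin with the real symmetric ensemble, taking $a=b=1$; the normalization of \cite{PC} only rescales $\lambda$.

\begin{corollary}
Let $\varrho$ have finite support, and let the weights and $\lambda$ be real algebraic numbers. Then any weak limit of the mean spectral distribution of $\bm X\bm Y^T+\bm Y\bm X^T$ gives the point $\lambda$ a mass equal to the maximum in \eqref{eq:main}.
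\end{corollary}

\begin{proof}
We must show that few eigenvalues are close to $\lambda$ without being equal to it, and we use L\"uck's argument \cite{Luck}. Multiply $\bm F-\lambda$ by a fixed integer to obtain a matrix $\bm M$ over the integers of a number field of degree $g$. In every conjugate of $\bm M$, row $i$ has absolute sum at most $r_i=C(1+\sum_{\mu\sim i}k_\mu)$, with $C$ a constant. Put $\Omega=\prod_i(1+r_i)$, so that $\E\log\Omega=O(N)$.

The product of the nonzero eigenvalues of $\bm M$ is a sum of principal minors. It is a nonzero algebraic integer whose conjugates are bounded by $\Omega$, so its modulus is at least $\Omega^{1-g}$. By Hadamard's inequality, the eigenvalues of modulus above one contribute at most $\det(1+\bm M^2)^{1/2}\le\Omega$ to this product. Hence at most $g\log\Omega/\log(1/\epsilon)$ nonzero eigenvalues have modulus below $\epsilon<1$. Let $N\to\infty$ and then $\epsilon\to0$.
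\end{proof}

As an example, take $x,y\in\{\pm1\}$ with correlation $\E[xy]=c$. Each factor splits into two blocks of rank at most one, according to the sign $xy=\pm1$ of its links. Their mean degrees are $d_\pm=d(1\pm c)/2$. Encode lines by $\Delta,\Sigma\in\mathbb Q(\lambda)\cup\{\infty\}$ as after Eqs.~\eqref{eq:cav}, and write $*$ for the zero subspace. The equations become
\begin{equation}
\Delta=\frac1{\lambda-\sum_{j\le\ell}\Sigma_j},\qquad\Sigma_\pm=\frac1{\pm\frac12-\sum_{j\le k_\pm}\Delta_j},
\end{equation}
where $k_\pm$ is Poisson with mean $d_\pm$. A sum equals $\infty$ if one of its terms does, and otherwise equals $*$ if one of its terms does; also $1/{*}=*$. If $\hat\pi_\pm$ is the law of $\Sigma_\pm$, then $\hat\pi=(d_+\hat\pi_++d_-\hat\pi_-)/d$. The weight of the peak at an algebraic $\lambda$ is the maximum over the fixed points of
\begin{equation}
\B_\lambda=\pi(\infty)-\pi(0)+\alpha\sum_\pm\big[\hat\pi_\pm(\infty)-\hat\pi_\pm(0)\big]+\alpha d\big[\pi(\infty)+\hat\pi(\infty)-\Prob(\Delta=1/\Sigma\ne*)\big],
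\end{equation}
with $\Delta\sim\pi$ and $\Sigma\sim\hat\pi$ independent. Indeed, a variable or block with $m\ge1$ infinite inputs contributes $m-1$ to \eqref{eq:bethe}. With no infinite input, it contributes one if its denominator vanishes and zero otherwise.

We turn to the commutator, for which the problem is two-dimensional. Assume $\varrho(\{0\})=0$, and let $\varrho_L$ be the mass of a line $L\subset\K^2$ through the origin. Define
\begin{equation}
\begin{split}
R(s,t)&=2-2e^{-ds}-\sum_L\big(1-e^{-ds\varrho_L}\big)\big(e^{-ds(1-\varrho_L)}+e^{-dt(1-\varrho_L)}\big),\\
\Psi(s,t)&=s(1-\log s)+t(1-\log t)-1-\alpha R(s,t).
\end{split}
\end{equation}

\begin{corollary}
If $\operatorname{char}\K\ne2$ and $\varrho$ has finite support in $\K^2\setminus\{0\}$, then $N^{-1}\dim\ker(\bm X\bm Y^T-\bm Y\bm X^T)$ converges in probability to the largest value of $\Psi$ at a critical point with $0<s\le t\le1$.
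\end{corollary}

\begin{proof}
By Theorem~\ref{thm:wishart} we need only the messages $0$, $H=\{h=0\}$ and $Z=\{u=0\}$. Denote their probabilities by subscripts, and put $s=\pi_H$ and $t=1-\pi_Z$. A variable sends $Z$ if it receives a $Z$, sends $H$ if it receives only $H$, and sends $0$ otherwise. Thus
\begin{equation}\label{eq:st}
s=e^{-\alpha d(1-\hat\pi_H)},\qquad t=e^{-\alpha d\hat\pi_Z},
\end{equation}
and the first term of \eqref{eq:bethe} equals $s+\alpha d\hat\pi_Z-(1-t)$.

At a factor, $h_j=\det(w_j,\zeta)$, where $w_j=(x_j,y_j)$ and $\zeta=\sum_lu_lw_l$. Let $A$ be the span of the weights of the inputs equal to $H$, and $A'\supset A$ the span for those equal to $H$ or $0$. On an outgoing link of weight $w$, the constraints say that $\zeta\in uw+A$ and $\det(A',\zeta)=0$. The output is therefore $Z$ if $A=A'$ is a line not containing $w$. It is $H$ if $w\in A$, or if $A=0$ and $A'\subset\K w$. In all other cases it is $0$. Poisson thinning gives
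\[
\begin{split}
\hat\pi_Z&=\sum_L(1-\varrho_L)\big(1-e^{-ds\varrho_L}\big)e^{-dt(1-\varrho_L)}=\frac{\partial_tR}{d},\\
1-\hat\pi_H&=e^{-ds}\Big[1+\sum_L(1-\varrho_L)\big(e^{ds\varrho_L}-1\big)\Big]-\sum_L\varrho_Le^{-ds\varrho_L-dt(1-\varrho_L)}=\frac{\partial_sR}{d}.
\end{split}
\]
So \eqref{eq:st} says exactly that $\nabla\Psi=0$.

The dimension in the second term of \eqref{eq:bethe} is the number of inputs $H$, minus $\dim A$, plus one if $A=A'$ is a line. Its mean is $ds-R$. The last term is $-\alpha d[s\hat\pi_H+(1-t)\hat\pi_Z]$. By \eqref{eq:st}, the three terms add up to $\Psi$.
\end{proof}

As a consistency check, take two equally likely directions and let $d\to0$ with $\kappa=\alpha d^2/2$ fixed. The nonzero entries then form an Erd\H{o}s--R\'enyi graph of mean degree $\kappa$, and $\alpha R\to\kappa st$. The equations become $s=e^{-\kappa t}$ and $t=e^{-\kappa s}$, with $\Psi=s+t+\kappa st-1$, which is the expression found for adjacency matrices in \cite{BLS,HMZ}.

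For Pauli operators, take $\K=\mathbb F_2$, $a=b=1$, $\lambda=0$, and $\varrho$ uniform on the three nonzero vectors. There is now a fourth message, $D=\{h=u\}$. A variable sends $Z$ if it receives a $Z$, and otherwise sends $0$ if it receives a $0$. In the remaining case it sends $D$ or $H$, according to whether the number of inputs $D$ is odd or even.

At a factor, links of equal weight share $h$ and enter only through the sum of their $u$. They merge into a single message, of law $m$, by the variable rule with $H$ and $Z$ exchanged. The three merged links obey $h_j=\sum_{l\ne j}u_l$. This constraint outputs $D$ if either input is $D$. It outputs $H$ from $(H,H)$ or $(Z,Z)$, outputs $Z$ from one $H$ and one $Z$, and outputs $0$ otherwise. Merging this output with the other links of the outgoing weight gives $\hat V$. The fixed point equations are thus
\begin{equation}\label{eq:pauli}
\begin{aligned}
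1-\pi_Z&=e^{-\alpha d\hat\pi_Z},&\pi_H\pm\pi_D&=e^{-\alpha d(1-\hat\pi_H\mp\hat\pi_D)},\\
1-m_H&=e^{-d\pi_H/3},&m_Z\pm m_D&=e^{-d(1-\pi_Z\mp\pi_D)/3},\\
1-\hat\pi_H&=(1-m_H)(1-m_H^2-m_Z^2),\quad&\hat\pi_Z\pm\hat\pi_D&=(m_Z\pm m_D)\big[2m_Hm_Z\pm m_D(2-m_D)\big].
\end{aligned}
\end{equation}

In the factor term of \eqref{eq:bethe}, the solutions whose three merged sums vanish have mean dimension $d\pi_H-3m_H$. The merged sums add $j-1$ dimensions if $j\ge1$ merged messages equal $D$. They add one dimension for the patterns $(H,H,H)$ and $(H,Z,Z)$, in any order, and none otherwise. Theorem~\ref{thm:wishart} now gives the following.

\begin{corollary}
Let each of $N$ Pauli operators act on each of $P$ qubits independently with probability $d/N$, by a uniformly chosen nonidentity Pauli matrix, where $P/N\to\alpha$. The nullity of their commutation matrix over $\mathbb F_2$, divided by $N$, converges in probability to the maximum of
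\[
\pi_H-\pi_Z+\alpha d\big(\pi_H+\hat\pi_Z-\pi_H\hat\pi_H-\pi_Z\hat\pi_Z-\pi_D\hat\pi_D\big)+\alpha\big(m_H^3+3m_Hm_Z^2-3m_H+3m_D^2-m_D^3\big)
\]
over the solutions of \eqref{eq:pauli} in which $\pi_H,\pi_Z,\pi_D$ are nonnegative with sum at most one.
\end{corollary}

The message $D$ has a physical meaning. Suppose that every operator acts on two qubits and that every qubit meets three operators, one of each kind. Then the constant message $D$ is a fixed point, with value $1/3$ per operator, which counts the conserved loop operators of Kitaev's model \cite{Kitaev}. We have not determined whether a solution with $\pi_D>0$ can be the maximizer in the Poissonian ensemble.

Finally, Theorem~\ref{thm:network} applies to configuration model multigraphs with convergent degree frequencies, positive limiting mean degree and bounded mean square degree. One regards each edge as a factor of degree two, with $T=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or $T=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This gives the limiting geometric multiplicity, per vertex, of every eigenvalue of the adjacency matrix and of the Laplacian over any field.

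\section{Conclusions}
\label{sec:end}

For weights that take finitely many values in any field, the nullity of $a\bm X\bm Y^T+b\bm Y\bm X^T-\lambda$ is asymptotically given by the cavity method, provided that the messages are subspaces and that one selects the fixed point with the largest Bethe functional. No uniqueness or stability assumption is needed. Supermodularity turns every fixed point into a lower bound, and the randomness of the matching makes the dimension count sharp for the fixed point generated by the solutions.

Our theorems do not cover weight laws of infinite support, nor the fluctuations and rate functions of the multiplicities. It also remains to map out where the maximizer changes as $d$, $\alpha$ and the correlation vary, in particular for Eqs.~\eqref{eq:pauli}.

\end{document}
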